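# THE LAGGED DIFFUSIVITY ITERATION CAN BE CHAOTIC FOR STANDARD FINITE DIFFERENCE SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite element discretizations of smoothed total variation denoising, the lagged diffusivity iteration converges from every initial guess. We examine two-dimensional difference schemes that compute the diffusivity on an edge from the difference along that edge and an approximation of the transverse derivative. The consistent linear approximations built from the four adjacent differences form a six-parameter family, and exactly four of its members give convergence for all data. All the others, including the usual centered schemes, can fail, and so can the minmod scheme of Rudin, Osher, and Fatemi. If the grid and the ratio $\alpha/\beta$ of regularization to smoothing are large enough, there is an open set of data for which the iteration has positive topological entropy and does not converge when started at the data. For such fixed parameters and a bounded image with Gaussian noise, the probability of convergence from this start decays exponentially in the number of pixels. We also give conditions that restore convergence and show that they are sharp up to constant factors. The constants in the negative results are not estimated.

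**Key Words.** denoising, total variation, lagged diffusivity, finite differences, counterexample.

**AMS(MOS) subject classification.** 65H10, 65N06, 37N30

## 1. Introduction.

A noisy image $z$ on a planar region may be restored by minimizing
$$\frac12\int (u-z)^2+\alpha\int\sqrt{|\nabla u|^2+\beta^2}, \tag{1.1}$$
where $\alpha,\beta>0$. The lagged diffusivity method of Vogel and Oman [15] freezes the coefficient in the Euler–Lagrange equation and solves
$$u^{\nu+1}-\alpha\nabla\cdot\left(\frac{\nabla u^{\nu+1}}{\sqrt{|\nabla u^\nu|^2+\beta^2}}\right)=z \tag{1.2}$$
with Neumann boundary conditions.

Dobson and Vogel [7, Theorem 4.1], adapting an argument of Charbonnier et al. [4], proved that finite element versions of (1.2) converge from any starting point. They also obtained contraction estimates for small $\alpha$, for large $\alpha$, and for small data [7, Theorems 5.2 and 5.3, Corollary 5.4]. Chan and Mulet [2] established linear convergence without these restrictions. Later work treats the method as half-quadratic minimization [11], as alternating minimization [1], and as a Kačanov iteration [6]. A difference scheme for the associated gradient flow is analyzed in [9]. The global results known to us concern equations that are the optimality conditions of an energy.

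Many common difference schemes are obtained in another way, by discretizing the differential equation. The flux across a pixel boundary involves the derivative along that boundary, which must be approximated from neighboring values. Rudin, Osher, and Fatemi [12] use a minmod limiter, Vese and Osher [14] a central difference, and Chan and Shen [3] an average of four differences. In [7, Section 3] it is suggested that the convergence theory carries over to discretizations with suitable monotonicity properties, and the scheme of [12] is named as an instance.

Limiters have long been observed to stall steady state solvers in gas dynamics [13], and cycles occur in fixed point iterations for nonlocal diffusion with specially chosen coefficients [5]. We know of no earlier proof that a standard consistent discretization of (1.2) can fail to converge.

This paper determines how far the results of [7] extend within this class of schemes. Global convergence holds for four one-sided schemes. It fails for every other linear scheme in the class and for the minmod scheme. In fact, for suitable data, the value at one pixel follows any prescribed continuous interval map to any prescribed accuracy per cycle. The finite element theorems of [7] are not affected.

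In the construction, large jumps in the data isolate one or two paths of pixels. The iteration on these paths is then programmed through the data. The use of translates of one nonlinearity to imitate a dynamical system is borrowed from the theory of recurrent networks; see, e.g., [8].

Section 2 defines the schemes, and Section 3 reduces the iteration to a path. Section 4 constructs the examples and treats random data. Section 5 gives analogues of the three restricted results of [7], valid for all of our schemes, and shows that their thresholds have the correct order.

## 2. Mathematical preliminaries.

Let $\Omega=\{1,\dots,M\}^2$. The pixel spacing is one; see Remark 2 for a general mesh width. Edges join adjacent pixels and point right or up, and $D_eu$ denotes the difference of $u$ along the edge $e$. The horizontal edge from $(i,j)$ to $(i+1,j)$ has four adjacent transverse differences,
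$$\begin{aligned} d_1&=u(i,j+1)-u(i,j), & d_2&=u(i+1,j+1)-u(i+1,j),\\ d_3&=u(i,j)-u(i,j-1), & d_4&=u(i+1,j)-u(i+1,j-1).\end{aligned} \tag{2.1}$$
For a vertical edge, exchange the roles of the two coordinates. The six pixels involved form the *stencil* of the edge. Values outside $\Omega$ are copied from the nearest pixel.

A *linear scheme* approximates the transverse derivative by
$$T_eu=\sum_k\lambda_kd_k\quad(e\text{ horizontal}),\qquad T_eu=\sum_k\mu_kd_k\quad(e\text{ vertical}), \tag{2.2}$$
with real weights satisfying $\sum\lambda_k=\sum\mu_k=1$. These are all the linear formulas on the stencil that are exact for affine functions. The choice $\lambda=\mu=(\frac12,0,\frac12,0)$ is that of [14], and $\lambda=\mu=(\frac14,\frac14,\frac14,\frac14)$ is that of [3]. The *minmod scheme* [12] takes $T_eu$ to be the median of $d_1$, $d_3$, and $0$.

For any of these schemes, put
$$s_e(u)=\sqrt{(D_eu)^2+(T_eu)^2},\qquad a_e(u)=\sqrt{s_e(u)^2+\beta^2},\qquad L(u)=D^T\operatorname{diag}\big(1/a_e(u)\big)D.$$
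The iteration is
$$U^{\nu+1}=F(U^\nu)\stackrel{\rm def}{=}(I+\alpha L(U^\nu))^{-1}z. \tag{2.3}$$

We shall use three elementary facts.

**(P.1)** Each $s_e$ is positively homogeneous. For some $\Lambda\ge2$ depending only on the scheme,
$$|a_e(u)-a_e(v)|\le|s_e(u)-s_e(v)|\le\Lambda\max_{e'}|D_{e'}(u-v)|,$$
where $e'$ runs over $e$ and its four transverse neighbors.

**(P.2)** If $L$ is a graph Laplacian with nonnegative edge weights, then $(I+\alpha L)^{-1}$ is symmetric, has nonnegative entries, and has row sums one.

**(P.3)** Multiplying $\alpha,\beta,z,U^0$ by one positive number multiplies all iterates by that number.

Write $(k,l)$ for the one-sided scheme with $T_e=d_k$ on horizontal edges and $T_e=d_l$ on vertical edges. We call
$$(1,1),\quad(2,3),\quad(3,2),\quad(4,4)$$
the *paired* schemes. In these, an edge $e$ uses the difference on $e'$ exactly when $e'$ uses the difference on $e$. All other linear schemes, and the minmod scheme, are *unpaired*.

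For paired schemes the known argument [2, 4, 7] applies. We recall it for completeness.

PROPOSITION 2.1. *For a paired scheme, (2.3) converges for all $\alpha,\beta,z$, and $U^0$.*

*Proof.* The edges split into pairs with a common value of $a_e$, together with single boundary edges on which $T_e=0$. Let $E(u)=\frac12\|u-z\|_2^2+\alpha\sum a(u)$, with one term for each group. Then $E$ is strictly convex and $\nabla E(u)=(I+\alpha L(u))u-z$.

Replacing each $a(u)$ by $\frac12\big(a(u)^2/a(U^\nu)+a(U^\nu)\big)$ gives a quadratic majorant of $E$. It agrees with $E$ at $U^\nu$ and is minimized at $U^{\nu+1}$. Hence $E(U^\nu)-E(U^{\nu+1})\ge\frac12\|U^{\nu+1}-U^\nu\|_2^2$. The iterates are bounded by (P.2). Every cluster point is therefore a fixed point of $F$, and so is the minimizer of $E$. $\square$

## 3. Fixed point iteration on a wire.

Throughout Sections 3 and 4 the scheme is unpaired. We study (2.3) near $Hb$, where $b$ is a fixed pattern and $H$ is large. Call an edge *flat* if $s_e(b)=0$. On any other edge the flux is nearly independent of the iterate, so the flat edges carry the dynamics.

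We shall arrange that the flat edges of the pattern form $m=1$ or $2$ paths, called *wires*. Wire $\iota$ has pixels $x_{\iota,0},\dots,x_{\iota,N}$ and edges $e_{\iota,i}$ from $x_{\iota,i-1}$ to $x_{\iota,i}$. Its *partner* $\bar\iota$ is the other wire if $m=2$, and is $\iota$ itself if $m=1$. For a grid function $v$ we write
$$y_{\iota,i}=v(x_{\iota,i}),\qquad g_{\iota,i}=y_{\iota,i}-y_{\iota,i-1}.$$
The edges $e_{\iota,i}$ with $i$ divisible by $3$ are called *gates*.

LEMMA 3.1. *After a symmetry of the lattice, there are $m\in\{1,2\}$, a constant $C_0$, and a function $\rho(t)$, equal to $\max(t,0)$ or to a positive multiple of $|t|$, with the following property. For every positive multiple $N$ of $3$ there are a rectangle $P$, a function $b$ on $\mathbb Z^2$ that is nonzero exactly on $P$, and $m$ disjoint wires of length $N$ such that:*

*(a) The flat edges that meet $P$ are exactly the wire edges. Their stencils lie in $P$.*

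*(b) For $v$ in any bounded subset of $\mathbb R^P$ and $H$ large enough, $r_{\iota,i}(v)\stackrel{\rm def}{=}s_{e_{\iota,i}}(Hb+v)$ is independent of $H$. It is continuous in $v$, and $r_{\iota,i}\ge|g_{\iota,i}|$.*

*(c) Given a threshold $\theta_{\iota,i}\in\mathbb R$ for each gate, the values of $v$ off the wires can be fixed so that, at every gate and for all $y$,*
$$\big|r_{\iota,i}-\rho(y_{\bar\iota,i}-\theta_{\iota,i})\big|\le C_0\big(|g_{\iota,i}|+|g_{\bar\iota,i}|\big). \tag{3.1}$$

*Proof.* In each case we prescribe $b$ on a set $Z$. Let $P$ be a rectangle containing all pixels within distance one of $Z$ in the maximum norm. On $P\setminus Z$ choose $b$ generically, that is, off finitely many hyperplanes. Finally add a constant so that $b\ne0$ on $P$, and extend by zero. An edge that meets $P$ and has an endpoint outside $Z$ then has $D_eb\neq0$. Thus only edges within $Z$ need to be examined.

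For linear schemes (b) is immediate, since $s_e(Hb+v)=s_e(v)$ on a flat edge. For (c), note that $\big|s_e-|T_e|\big|\le|D_e|$.

*Case 1: at least two $\lambda_k$ are nonzero, and $\kappa=\lambda_3+\lambda_4-\lambda_1-\lambda_2\ne0$.* Take one wire $x_i=(i,0)$, with $b=0$ on it, and let $Z=\{0,\dots,N\}\times\{-1,0,1\}$. The wire is flat if
$$\lambda_1b(i-1,1)+\lambda_2b(i,1)-\lambda_3b(i-1,-1)-\lambda_4b(i,-1)=0,\qquad1\le i\le N.$$
The coefficients of a nontrivial combination of these equations are those of the two polynomials $Q(X)(\lambda_1+\lambda_2X)$ and $-Q(X)(\lambda_3+\lambda_4X)$, for some $Q\ne0$. At least two of these coefficients are nonzero. Hence the system forces no single unknown to vanish, and it has a solution with all $b(i,\pm1)\ne0$. No vertical edge in $Z$ is then flat.

Suppose that an edge in row $1$ has $D_eb=0$. If $(\lambda_1,\lambda_2)\neq0$, the generic values in row $2$ give $T_eb\ne0$. Otherwise $T_eb=b(i,1)\ne0$. Row $-1$ is treated in the same way. On the wire,
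$$T_{e_i}v=\kappa y_i+(\lambda_1-\lambda_3)g_i+(\text{a nonzero linear form in values off the wire}).$$
Different gates have disjoint stencils, so (c) holds with $\rho(t)=|\kappa t|$.

*Case 2: $\lambda_1+\lambda_2=\lambda_3+\lambda_4=\frac12$.* Let $b(i,j)=(-1)^j$ on $Z=\{0,\dots,N\}\times\{-1,0,1,2\}$. Rows $0$ and $1$ are flat, and are wires $1$ and $2$. The vertical edges are not flat. Neither are the edges of rows $-1$ and $2$, where $T_eb$ involves generic values. On the two wires, respectively,
$$T_ev=\tfrac12y_{2,i}-\lambda_1g_{2,i}+(\lambda_1-\lambda_3)g_{1,i}-\lambda_3v(i-1,-1)-\lambda_4v(i,-1),$$
$$T_ev=-\tfrac12y_{1,i}+\lambda_3g_{1,i}+(\lambda_1-\lambda_3)g_{2,i}+\lambda_1v(i-1,2)+\lambda_2v(i,2).$$
This gives (c) with $\rho(t)=|t|/2$.

After exchanging coordinates if necessary, Cases 1 and 2 cover every linear scheme that is not one-sided. Reflections reduce an unpaired one-sided scheme to $(1,2)$, $(1,3)$, or $(1,4)$. Exchanging coordinates turns $(1,2)$ into $(2,1)$, and a reflection turns this into $(1,3)$.

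In the next two cases we put $b=0$ on $Z$. An edge within $Z$ is then flat exactly when the third pixel used by $T_e$ also lies in $Z$.

*Case 3: the scheme $(1,3)$.* Take the wire
$$x_{3k}=(k,2k),\qquad x_{3k+1}=(k+1,2k),\qquad x_{3k+2}=(k+1,2k+1).$$
Let $Z$ consist of the wire and the pixels $x'_k=(k,2k+1)$, $0\le 3k<N$. The third pixels of $e_{3k+1},e_{3k+2},e_{3k+3}$ are $x'_k,x_{3k},x'_k$, so these edges are flat. The only other edges in $Z$ join $x'_k$ to $x_{3k}$ and to $x_{3k+2}$. Their third pixels, $(k-1,2k)$ and $(k,2k+2)$, lie outside $Z$. Since $T_{e_{3k+3}}v=y_{3k+2}-v(x'_k)$, (c) holds with $\rho(t)=|t|$.

*Case 4: the scheme $(1,4)$.* Take $x_{2k}=(k,k)$ and $x_{2k+1}=(k+1,k)$. Let $Z$ consist of the wire and the pixels $x'_k=(k,k+1)$, $0\le2k<N$. Both $e_{2k+1}$ and $e_{2k+2}$ have third pixel $x'_k$. The edges joining $x'_k$ to the wire have third pixels $(k-1,k+1)$ and $(k,k+2)$, which lie outside $Z$. Distinct gates use distinct pixels $x'_k$, so (c) again holds with $\rho(t)=|t|$.

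*Case 5: the minmod scheme.* Take the wire and $Z$ as in Case 1, with $b=0$ on the wire. For $i\equiv1,2,0\pmod3$, respectively, set
$$b(i,-1)=-1,\,0,\,1,\qquad b(i,1)=-1,\,2,\,1.$$
The wire is flat. The only other edges in $Z$ with $D_eb=0$ run from $(i,-1)$ to $(i,0)$ with $i\equiv2$, and there $T_eb=1$. For large $H$, the value of $T_{e_i}(Hb+v)$ is $\max(y_{i-1}-v(i-1,-1),0)$ at a gate and $0$ at the other wire edges. This proves (b), and (c) with $\rho(t)=\max(t,0)$. $\square$

We now describe the limit of (2.3) as $H\to\infty$ and $\beta\to0$. Consider one wire, with its own difference matrix $D$. Given *resistances* $r\in[0,\infty)^N$ and *currents* $p\in\mathbb R^N$, define $y=\mathcal R(r,p)$ by
$$y=\alpha D^T(p-q),\qquad Dy=\operatorname{diag}(r)\,q. \tag{3.2}$$
On a path $DD^T$ is positive definite, so $q$ and $y$ are uniquely determined. The vector $y$ has mean zero, is linear in $p$, and is continuous in $(r,p,\alpha)$.

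Fix thresholds and currents on all the wires. Let $\zeta\in\mathbb R^P$ equal $\alpha D^Tp_\iota$ on wire $\iota$, and let it take the values from Lemma 3.1(c) off the wires. Define a continuous map $\Phi:\mathbb R^P\to\mathbb R^P$ by
$$\Phi(v)=\mathcal R(r_\iota(v),p_\iota)\ \text{ on wire }\iota,\qquad\Phi(v)=\zeta\ \text{ off the wires}. \tag{3.3}$$
When $v=\zeta$ off the wires, we identify $v$ with its wire values $y$ and write $\Phi(y)$.

Let $\bar q_e=D_eb/s_e(b)$ on the nonflat edges that meet $P$, and let $\bar q_e=0$ on all other edges. Put
$$\bar v=\zeta+\alpha D^T\bar q\ \text{ on }P,\qquad w(x)=\Big(1+\frac{\beta}{8\alpha}\Big)^{\operatorname{dist}(x,P)}, \tag{3.4}$$
where $D$ is the difference matrix of the grid and dist is the graph distance. Let $P^+$ be the rectangle $P$ enlarged by one pixel on each side.

LEMMA 3.2. *Fix $\alpha$ and $\delta'>0$, and let $B=\|\zeta\|_\infty+20\alpha+2$. There are $H$ and $\delta>0$ with the following property. Suppose that $P^+\subset\Omega$, $0<\beta\le\delta\alpha$, and*
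$$|z-Hb-\bar v|\le\delta\alpha\ \text{ on }P,\qquad|z|\le\alpha w\ \text{ on }\Omega\setminus P.$$
*Write $U^\nu=Hb+v^\nu$. If $|v^0|\le B$ on $P^+$, then for every $\nu\ge0$,*
$$|v^\nu|\le B\ \text{ on }P^+,\qquad|v^{\nu+1}-\Phi(v^\nu)|\le\delta'\ \text{ on }P.$$
*The initial guess $U^0=z$ satisfies the hypothesis on $v^0$.*

*Proof.* Take $\delta\le\min(1,1/\alpha)$, so that $w\le2$ on $P^+$. Since $|\bar q_e|\le1$, the last assertion follows.

Assume that $|v^\nu|\le B$ on $P^+$, and let $B'=\max_{P^+}|v^{\nu+1}|$. Implied constants below are independent of $H,\beta,\Omega,\nu$. A nonflat edge that meets $P$ has its stencil in $P^+$. On such an edge (P.1) gives $a_e(U^\nu)=Hs_e(b)+O(1)$, and hence
$$\frac{D_eU^{\nu+1}}{a_e(U^\nu)}=\bar q_e+O(\Delta),\qquad\Delta=\frac{1+B'}{H}.$$
Every other edge has $D_eb=0$, and is either a wire edge or disjoint from $P$. Let $L_{\rm in}$ and $L_{\rm out}$ be the corresponding parts of $L(U^\nu)$. Then (2.3) becomes
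$$\begin{aligned}(I+\alpha L_{\rm in})v^{\nu+1}&=\zeta+(z-Hb-\bar v)+O(\Delta)&&\text{on }P,\\(I+\alpha L_{\rm out})v^{\nu+1}&=z-\alpha D^T\bar q+O(\Delta)&&\text{on }\Omega\setminus P.\end{aligned} \tag{3.5}$$
By (P.2), $|v^{\nu+1}|\le\|\zeta\|_\infty+1+O(\Delta)$ on $P$. All edge weights are at most $1/\beta$, so $(I+\alpha L_{\rm out})w\ge w/2$. Comparison with $w$ gives $|v^{\nu+1}|\le(10\alpha+O(\Delta))w$ off $P$. Thus $B'\le B-1+O((1+B')/H)$, and $B'\le B$ when $H$ is large.

On a wire, the first equation in (3.5), with right side $\varphi$, has the solution
$$\varphi-\alpha D^T(\operatorname{diag}(a)+\alpha DD^T)^{-1}D\varphi.$$
This expression is uniformly continuous on bounded sets of pairs $(a,\varphi)$ with $a\ge0$. At $(r(v^\nu),\zeta)$ it equals $\Phi(v^\nu)$. Off the wires the solution is $\varphi$ itself. Since $|a-r(v^\nu)|\le\beta$ and $|\varphi-\zeta|\le\delta\alpha+O(1/H)$, the lemma follows. $\square$

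The next estimates hold for all $\alpha>0$.

LEMMA 3.3. *Let $y=\mathcal R(r,p)$ and $g=Dy$. Let $S_i=\sum_{j\le i}p_jr_j$ for $0\le i\le N$, and let $\bar S$ be the mean of $S$.*

*(a) $\|y\|_\infty\le2\alpha\|p\|_\infty$, $\ \|y\|_\infty\le2\|S\|_\infty$, and $\|g\|_1\le2\sum_i|p_i|r_i$.*

*(b) $\|y-(S-\bar S)\|_\infty\le N^2\|r\|_\infty\|y\|_\infty/\alpha$.*

*(c) The linear map $p\mapsto g$ is symmetric. If $p$ is the $j$th unit vector, then*
$$\frac{r_j}{1+Nr_j/\alpha}\le g_j\le r_j,\qquad\|y\|_\infty\le g_j,\qquad\sum_{i\ne j}|g_i|\le g_j.$$

*Proof.* By continuity we may assume that $r>0$. With $L=D^T\operatorname{diag}(1/r)D$,
$$y=(I+\alpha L)^{-1}\alpha D^Tp=S-(I+\alpha L)^{-1}S.$$
This gives the symmetry and, by (P.2), the first two bounds in (a).

Summing (3.2) gives $\alpha(p_i-q_i)=\sum_{l\ge i}y_l$. Hence each increment $r_i(q_i-p_i)$ of $y-S$ has modulus at most $N\|r\|_\infty\|y\|_\infty/\alpha$. Since $y$ has mean zero, (b) follows.

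For (c), cut the wire at edge $j$. On the right and left pieces, $y$ equals $\alpha(1-q_j)\omega^+$ and $-\alpha(1-q_j)\omega^-$. Here $\omega^\pm$ is the response of the piece to a unit source at the pixel next to the cut. By (P.2), $\omega^\pm$ is nonnegative with sum one. Summing its equation from the far end shows that it decreases away from the cut. Thus $g_j=\alpha(1-q_j)\omega$, where $\omega=\omega^+_j+\omega^-_{j-1}\ge1/N$. Since $q_j=g_j/r_j$,
$$\frac1{g_j}=\frac1{r_j}+\frac1{\alpha\omega}.$$
This identity and the monotonicity of $\omega^\pm$ prove (c). The last bound in (a) follows from (c) by linearity. $\square$

## 4. Failure of global convergence.

Fix a continuous piecewise linear map $f:[-1,1]\to[-1,1]$ with Lipschitz constant at most $L_f$, where $L_f\ge1$, and fix $\varepsilon_1\in(0,1]$. We choose thresholds and currents so that $\Phi$ imitates $f$. The signal passes cyclically through the intervals
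$$I_1=[19,21],\qquad I_2=[-31,-29],\qquad I_3=[39,41].$$
For each wire $\iota$, let $\psi_\iota$ map $I_k$ to $I_{k+1}$ by translation, with indices modulo $3$. There is one exception: on $I_1$ we set $\psi_1(20+\xi)=-30+f(\xi)$. Define
$$\begin{aligned}\phi_{\iota,1}(t)&=-3\psi_\iota(t),&&t\in I_3,\\ \phi_{\iota,2}(t)&=-3\psi_\iota(-t/2),&&t\in-2I_1,\\ \phi_{\iota,3}(t)&=-3\psi_\iota(-t/2),&&t\in-2I_2.\end{aligned} \tag{4.1}$$
Continue each function by constants up to distance $1$ from its interval, then linearly to zero at distance $2$, and by zero beyond. To $\phi_{1,1}$ add a trapezoid that equals $-60$ on $[1000,3000]$ and vanishes outside $[999,3001]$.

These functions are piecewise linear, compactly supported, and bounded in modulus by $123$. Each therefore has the form
$$\sum_{l=1}^J\gamma_l\,\rho(t-\theta_l), \tag{4.2}$$
where the $\theta_l$ are the break points and the $\gamma_l$ are proportional to the jumps in slope. Adding zero terms, we use the same $J$ for all of them.

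Let $K$ and $n$ be positive integers, and put $\ell=3Kn$ and $N=3\ell+9Jn$. Each wire consists of $2\ell$ initial edges, three *stages*, and $\ell$ final edges. A stage consists of $n$ *cells*, each with $3J$ edges and hence $J$ gates. A cell contains the terminal pixels of its edges.

In every cell of stage $j$ of wire $\bar\iota$, give the $l$th gate the threshold $\theta_l$ and the current $\gamma_l/n$ from the representation (4.2) of $\phi_{\iota,j}$. These currents form the *program*. Give the gate $e_*=e_{1,2\ell}$, called the *starter*, a current $\eta\in(0,\frac14]$. All remaining thresholds and currents are zero. The starter will steer the orbit of $U^0=z$ into the region where the program operates.

Below, $C$ depends only on the scheme and on $f$, while $C'$ may also depend on $\eta,K,n$. Neither depends on $\alpha$. Let $Y=\max|y_{\iota,i}|$ and $V=\sum|g_{\iota,i}|$, taken over all wires.

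By linearity in the currents, $\Phi(y)=y^{\rm pr}+y^{\rm st}$, where the two parts come from the program and the starter. Let $G$ be the increment of $y^{\rm st}$ across $e_*$. Let $S_{\bar\iota,i}$ be the sums of Lemma 3.3 for the program currents, and define
$$\Sigma_{\bar\iota,i}=\frac1n\sum_Q\phi_{\iota,j(Q)}(y_{\iota,Q}). \tag{4.3}$$
Here $Q$ runs over the cells completed at or before $i$, $j(Q)$ is the stage of $Q$, and $y_{\iota,Q}$ is the value at the last pixel of $Q$ on wire $\iota$. Clearly $|\Sigma|\le369$.

By (3.1) and (4.2), the contributions of a complete cell to $S$ and to $\Sigma$ differ by at most $C/n$ times the variation of $y$ over that cell, summed over the wires. Also $r\le C(1+Y)$ at every gate, which controls an incomplete cell, and $r\le CY$ at the starter. Hence
$$\|S-\Sigma\|_\infty\le C(1+Y+V)/n. \tag{4.4}$$
Lemma 3.3 now gives, for every $\alpha$,
$$\|y^{\rm pr}\|_\infty\le738+\frac{C(1+Y+V)}n,\qquad\|y^{\rm st}\|_\infty\le G\le C\eta Y,\qquad V(\Phi(y))\le C(1+Y). \tag{4.5}$$

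We say that a wire *has state* $x\in I_k$ if its values are within $\varepsilon_1$

- of $x$, at pixel $2\ell$ and in the stages before stage $k$;
- of the interval between $x$ and $-2x$, in stage $k$;
- of $-2x$, in the stages after stage $k$.

Define
$$\mathcal B=\{y:Y\le4000,\ V\le\sqrt n\},\qquad\mathcal S=\{y\in\mathcal B:1000\le y_{1,i}\le3000\text{ for }i\ge2\ell\},$$
and let $\delta_1=\min(\varepsilon_1/2,\,1/(4N))$.

LEMMA 4.1. *There are $\eta_0>0$, $K_0$, and $n_0$ such that the following holds if $\eta\le\eta_0$, $K\ge K_0$, $n\ge n_0$, and $\alpha$ is sufficiently large in terms of $\eta,K,n$. If $y\in\mathcal B$ and $\|y'-\Phi(y)\|_\infty\le\delta_1$, then $y'\in\mathcal B$. Moreover:*

*(a) If wire $\iota$ has state $x\in I_k$ in $y$, then wire $\bar\iota$ has a state $x'\in I_{k+1}$ in $y'$ with $|x'-\psi_\iota(x)|\le L_f\varepsilon_1$.*

*(b) If $y\in\mathcal S$, then the partner of wire $1$ has state $20$ in $y'$.*

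*Proof.* On each wire, $S$ vanishes at the first $2\ell+1$ pixels and equals $S_N$ at the last $\ell+1$. Thus $|\bar S-S_N/3|\le C\|S\|_\infty/K$. On $\mathcal B$ all resistances are bounded by $C'$. By Lemma 3.3(b), (4.4), and (4.5),
$$\big|y'_{\iota,i}-\Sigma_{\iota,i}+\tfrac13\Sigma_{\iota,N}\big|\le C\big(\eta+K^{-1}+n^{-1/2}\big)+\frac{C'}\alpha+\delta_1\le\varepsilon_1 \tag{4.6}$$
for parameters as stated. Hence $Y(y')\le493$. Also $V(y')\le C+4N\delta_1\le\sqrt n$, so $y'\in\mathcal B$.

Up to an error $\varepsilon_1\le1$, a wire that has a state takes values in the following ranges.

| state in | stage 1 | stage 2 | stage 3 |
|---|---|---|---|
| $I_1$ | $[-42,21]$ | $[-42,-38]^*$ | $[-42,-38]$ |
| $I_2$ | $[-31,-29]$ | $[-31,62]$ | $[58,62]^*$ |
| $I_3$ | $[39,41]^*$ | $[39,41]$ | $[-82,41]$ |

The starred interval in column $j$ is the one used to define $\phi_{\iota,j}$ in (4.1). It lies at distance at least $7$ from the other two intervals in that column.

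Therefore, in case (a), only stage $k+1$ contributes to $\Sigma_{\bar\iota}$. Each of its cells contributes $-3\psi_\iota(x_Q)/n$, for some $x_Q\in I_k$ with $|x_Q-x|\le\varepsilon_1$. Let $x'\in I_{k+1}$ be the average of these $n$ numbers $\psi_\iota(x_Q)$. Then $\Sigma_{\bar\iota,N}=-3x'$. The profile $\Sigma_{\bar\iota,i}-\frac13\Sigma_{\bar\iota,N}$ equals $x'$ before stage $k+1$, moves monotonically to $-2x'$ during that stage, and is constant afterwards. Now (4.6) proves (a).

In case (b) only stage 1 contributes, with $-60/n$ from each cell. The same argument gives $x'=20$. $\square$

The initial guess $U^0=z$ corresponds to the vector $\bar v$ of (3.4), which grows with $\alpha$. We choose $\alpha$ so that its orbit passes through $\mathcal S$ as it decays.

LEMMA 4.2. *The parameters can be chosen as in Lemma 4.1, with $n$ and $\alpha$ arbitrarily large, so that $\Phi^{\nu_0}(\bar v)$ lies in the interior of $\mathcal S$ for some $\nu_0\ge1$.*

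*Proof.* Fix $K\ge\max(K_0,10J)$. Fix $\eta_1\le\min(\eta_0,\frac14)$ so small that (4.5) gives $G\le Y/4$ whenever $\eta\le\eta_1$. All conditions on $n$ below are imposed for both $\eta=\eta_1$ and $\eta=\eta_1/2$.

Once $n$ is fixed, so is the pattern $b$. The increment of $\bar v$ across $e_*$ is $\alpha(2\eta+\chi)$, where $\chi=D_{e_*}D^T\bar q$ depends only on $b$. Choose one of the two values of $\eta$ for which $2\eta+\chi\ne0$, and put $\Theta=2/\eta$.

For $\nu\ge1$ let $y^\nu=\Phi^\nu(\bar v)$. Denote its maximum and variation by $Y^\nu$ and $V^\nu$, and the increment of its starter part by $G^\nu$. Take $n$ so large that all program currents have modulus at most $\eta/2$. By Lemma 3.3(a), $Y^\nu\le\alpha$ and $G^\nu\le\alpha$.

The wires have mean zero, so $Y^\nu\le V^\nu$. For large $n$, (4.5) therefore gives
$$Y^\nu\le G^\nu+739+\vartheta Y^{\nu-2}\quad(\nu\ge3),\qquad\text{where }\ \vartheta=\frac Cn\le\frac1{4\Theta^2}. \tag{4.7}$$

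We next bound $G^\nu$ from below. By the symmetry and the last inequality in Lemma 3.3(c), the program changes the increment across $e_*$ by at most $G^\nu/2$. By Lemma 3.1(b), the resistance of $e_*$ at $y^\nu$ is then at least $G^\nu/2$. Its resistance at $\bar v$ is at least $\alpha|2\eta+\chi|$. The first inequality in Lemma 3.3(c) shows that all $G^\nu$ are positive and that
$$\frac1{G^{\nu+1}}\le\frac1\eta\Big(\frac2{G^\nu}+\frac N\alpha\Big).$$
In terms of $t_\nu=1/G^\nu+N/\alpha$, we have
$$t_1\le C'/\alpha,\qquad t_{\nu+1}\le\Theta\,t_\nu. \tag{4.8}$$

For fixed $\nu$, the number $G^\nu$ is continuous in $\alpha$, and by (4.8) it tends to infinity with $\alpha$. For fixed $\alpha$, (4.7) and $G^\nu\le Y^{\nu-1}/4$ give $\limsup_\nu Y^\nu\le1478$, so $G^\nu<3000$ for all large $\nu$. Consequently, given any $\alpha_0$ and any sufficiently large odd $\nu_0=2i_0+3$, there is $\alpha>\alpha_0$ with
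$$G^{\nu_0}=3000. \tag{4.9}$$

Take $\alpha_0\ge6000\,\Theta^2N$. By (4.8), $t_{\nu_0-j}\ge1/(3000\,\Theta^j)$ for $0\le j<\nu_0$. Using $G^\nu\le\alpha$, and then the cases $j=2$ and $j=\nu_0-1$, we obtain
$$G^{\nu_0-j}\le3000(N+1)\Theta^j,\qquad G^{\nu_0-2}\le6000\,\Theta^2,\qquad\alpha\le C'\Theta^{2i_0}.$$
Iterating (4.7) down to $Y^1\le\alpha$ gives
$$Y^{\nu_0-2}\le6000\,\Theta^2+3000(N+1)\Theta^2\sum_{i\ge1}(\vartheta\Theta^2)^i+1478+C'4^{-i_0}.$$
The last term is at most $1$ if $\nu_0$ was chosen large enough. The second is at most $C\Theta^4(N+1)/n$, and $N/n=9(K+J)$. Thus $Y^{\nu_0-2}$ has a bound that is independent of $n$ and $\alpha$.

By (4.5), the same is true of $V^{\nu_0-1}$, $Y^{\nu_0-1}$, and $V^{\nu_0}$. For large $n$ these three numbers are less than $\sqrt n$, and the program part of $y^{\nu_0}$ has modulus at most $739$. In particular $Y^{\nu_0}\le3739$.

Finally, Lemma 3.3(b) and (4.9) show that the starter part of $y^{\nu_0}_{1,i}$, for $i\ge2\ell$, equals
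$$3000\,\frac{2\ell}{N+1}+O(C'/\alpha).$$
Since $K\ge10J$, the fraction lies in $[\frac35,\frac23]$. For large $\alpha_0$ we conclude that $1060\le y^{\nu_0}_{1,i}\le2740$ for $i\ge2\ell$. $\square$

We can now return to the iteration (2.3).

THEOREM 4.3. *Fix an unpaired scheme, a continuous map $f:[-1,1]\to[-1,1]$, and $\varepsilon>0$. There are a rectangle $P$, a pixel $o\in P$, a function $z^*:P\to\mathbb R$, an integer $\tau\in\{3,6\}$, and constants $\delta,c_0>0$ and $c_1\in\mathbb R$ with the following property. Suppose that $P^+\subset\Omega$, $0<\beta\le\delta\alpha$, and*
$$|z-\alpha z^*|\le\delta\alpha\ \text{ on }P,\qquad|z|\le\alpha w\ \text{ on }\Omega\setminus P, \tag{4.10}$$
*where $w$ is defined in (3.4).*

*(i) If $U^0=z$, then $\limsup_{\nu\to\infty}|U^{\nu+1}(o)-U^\nu(o)|\ge c_0\alpha$.*

*(ii) There is a continuous family of initial guesses, indexed by $t\in[-1,1]$, for which the numbers*
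$$\xi_j(t)=\frac{U^{\tau j}(o)-c_1\alpha}{c_0\alpha}$$
*satisfy $\xi_0(t)=t$, and every point $(\xi_j(t),\xi_{j+1}(t))$ is within $\varepsilon$ of the graph of $f$ in the maximum norm.*

*Proof.* By approximation we may assume that $f$ is piecewise linear. Take $\varepsilon_1\le\min(1,\varepsilon/(7L_f))$. Choose the parameters by Lemma 4.2, with $\sqrt n\ge63$ and $\alpha\ge3$. By (P.3) it suffices to prove the theorem for this one value of $\alpha$. Apply Lemma 3.2 with a small $\delta'$, and decrease $\delta$ so that $\delta\alpha\le\delta'$. Set
$$z^*=\frac{Hb+\bar v}{\alpha},\qquad o=x_{1,2\ell},\qquad\tau=3m,\qquad c_0=\frac1\alpha,\qquad c_1=\frac{Hb(o)+20}\alpha.$$

Now let $y^\nu$ denote the wire values of $v^\nu=U^\nu-Hb$. For $\nu\ge1$, the values of $v^\nu$ on the rest of $P$ are within $\delta'$ of $\zeta$. Since $\Phi$ is uniformly continuous on bounded sets, a small enough $\delta'$ ensures that
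$$\|y^{\nu+1}-\Phi(y^\nu)\|_\infty\le\delta_1$$
for $\nu\ge1$. This also holds for $\nu=0$ if $v^0=\zeta$ off the wires. Lemma 4.1 thus applies to the true iterates.

If $U^0=z$, then $v^0$ is within $\delta'$ of $\bar v$ on $P$. By Lemma 4.2 and the continuity of $\Phi$, we have $y^{\nu_0}\in\mathcal S$ when $\delta'$ is small. From then on a state passes at each step from a wire to its partner and from $I_k$ to $I_{k+1}$. So there are infinitely many $\nu$ for which $v^\nu(o)$ and $v^{\nu+2}(o)$ lie within $1$ of different intervals $I_k$. These two values differ by at least $16$, which proves (i).

For (ii), let $v^0$ on wire $1$ equal $20+t$ up to pixel $2\ell$, pass linearly to $-2(20+t)$ in stage 1, and stay constant afterwards. Put $v^0=0$ on the second wire, if there is one, and outside $P$. Put $v^0=\zeta$ on the rest of $P$. Then $|v^0|\le B$, $y^0\in\mathcal B$, and wire $1$ has state $20+t$.

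After every $\tau$ steps the state is again on wire $1$ and in $I_1$. Write it as $20+\xi'_j$. The first of the $\tau$ steps applies $f$ and the others are translations. Hence $|\xi'_{j+1}-f(\xi'_j)|\le6L_f\varepsilon_1$. Since $|\xi_j-\xi'_j|\le\varepsilon_1$, (ii) follows. $\square$

COROLLARY 4.4. *Among the schemes of Section 2, the iteration (2.3) converges for all grids, parameters, data, and initial guesses if and only if the scheme is paired. For an unpaired scheme, if $M$ and $\alpha/\beta$ exceed a constant depending only on the scheme, there is a nonempty open set of data for which*

*(i) the iteration started at $U^0=z$ does not converge, and*

*(ii) $F$ has topological entropy at least $(\log2)/6$ on the invariant cube $\|U\|_\infty\le\|z\|_\infty$.*

*Proof.* In view of Proposition 2.1 and Theorem 4.3(i), only (ii) remains. We use the classical interval covering argument [10]. Apply Theorem 4.3 with $\varepsilon=0.1$ and a map $f$ that equals $1$ for $|\xi|\le0.3$ and $-1$ for $|\xi|\ge0.7$. Then $|\xi_j|=0.2$ implies $\xi_{j+1}\ge0.9$, and $|\xi_j|=0.8$ implies $\xi_{j+1}\le-0.9$.

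Let $A_\pm=\pm[0.2,0.8]$. Suppose that the continuous function $\xi_j(t)$ covers $[-0.8,0.8]$ on some closed interval. For either sign, it maps a closed subinterval exactly onto $A_\pm$, and on that subinterval $\xi_{j+1}$ again covers $[-0.8,0.8]$. Starting from $\xi_0(t)=t$ and taking nested intervals, we see that every sequence of visits to $A_+$ and $A_-$ occurs. By (P.2), all iterates after $U^0$ lie in the cube. Hence the entropy of $F^\tau$ there is at least $\log2$. $\square$

Condition (4.10) allows the data to grow exponentially away from $P$. A large noisy image therefore satisfies it at many locations.

THEOREM 4.5. *For each unpaired scheme there is a constant $R$ with the following property. Fix $\alpha\ge R\beta>0$, $\sigma>0$, and $A\ge0$. Let $z=u+\epsilon$, where $u$ is deterministic, $\|u\|_\infty\le A$, and the $\epsilon(x)$ are independent Gaussian variables with mean zero and variance $\sigma^2$. Let $U^0=z$. There is $c>0$, independent of $M$ and $u$, such that for all large $M$, with probability at least $1-e^{-cM^2}$, the sequence $U^\nu(x)$ fails to converge at $cM^2$ or more pixels $x$.*

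*Proof.* Apply Theorem 4.3 with any fixed $f$ and $\varepsilon$, and let $R=1/\delta$. The theorem applies equally to translates of $P$. Let $k$ be an integer larger than the sides of $P^+$. Tile $\mathbb Z^2$ by squares of side $3k$, starting from a corner of $\Omega$, and place a translate of $P$ in the central $k\times k$ part of each. For large $M$, the number $Q$ of squares inside $\Omega$ is at least $M^2/(36k^2)$.

Call such a square *good* if (4.10), for its translate of $P$, holds at every pixel of the square. These events are independent. Their probabilities are bounded below by some $\pi_0>0$ that is independent of $k,M,u$. Indeed, the condition at each pixel has positive probability, uniformly for $|u(x)|\le A$. The probabilities of failure are summable, by Chebyshev's inequality and $\sum w^{-2}<\infty$. By Hoeffding's inequality, at least $\pi_0Q/2$ squares are good, except with probability at most $e^{-\pi_0^2Q/2}$.

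Suppose that a square is good but (4.10) fails for its translate of $P$. Then $z(x)^2>\alpha^2w(x)^2$ at some pixel $x$ outside that square. Around the tile containing a given $x$, the $j$th ring has $8j$ tiles, and their translates of $P$ are at distance at least $jk$ from $x$. The number of good squares that fail in this way is therefore at most
$$\alpha^{-2}\|z\|_2^2\sum_{j\ge1}8j\Big(1+\frac\beta{8\alpha}\Big)^{-2jk}. \tag{4.11}$$
By the chi-squared tail bound, $\|z\|_2^2\le(2A^2+4\sigma^2)M^2$, except with probability exponentially small in $M^2$. The sum in (4.11) decays exponentially in $k$. We may thus fix $k$ so that (4.11) is then at most $\pi_0Q/4$. Theorem 4.3(i) applies to at least $\pi_0Q/4$ disjoint translates of $P$. $\square$

*Remark 1.* The pattern $z^*$ is large and has high contrast, and we have not estimated $R$, $c_0$, or $c$. Theorem 4.5 is an asymptotic statement. It does not predict visible oscillations in an image of any particular size.

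## 5. Dependence on the parameters.

The contraction arguments in [7, Section 5] do not rely on the descent of an energy. One may therefore expect convergence for every scheme when $\alpha$ is small, when $\alpha$ is large, or when the data are small. We prove this with constants independent of the grid. For small $\alpha$, the threshold is also independent of the data.

THEOREM 5.1. *Take any scheme of Section 2, and let $c=1/(50\Lambda)$. Suppose that at least one of the conditions*
$$\alpha\le c\beta,\qquad\|z\|_1\le c\alpha,\qquad\|z\|_\infty\le c\beta \tag{5.1}$$
*holds. Then $F$ has a unique fixed point, and for every $U^0$ the iterates converge to it with error $O(2^{-\nu})$.*

*Proof.* For $\nu\ge1$ define the flux $q^\nu_e=D_eU^\nu/a_e(U^{\nu-1})$, so that $U^\nu=z-\alpha D^Tq^\nu$. Let $\tilde U^\nu$ be a second orbit, with flux $\tilde q^\nu$. We show that a suitable distance between the orbits is eventually halved at each step. Comparing an orbit with its shift then gives convergence, and comparing two fixed points gives uniqueness.

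Assume the first condition. We have $\|DD^T\|_\infty\le8$ and
$$\operatorname{diag}(a(U^\nu))\,q^{\nu+1}=DU^\nu+\alpha DD^T(q^\nu-q^{\nu+1}).$$
Since $a_e(U^\nu)\ge\max(\beta,|D_eU^\nu|)$, it follows that
$$\|q^{\nu+1}\|_\infty\le1+8c\big(\|q^\nu\|_\infty+\|q^{\nu+1}\|_\infty\big).$$
Thus $\|q^\nu\|_\infty\le2$ for large $\nu$, and likewise for $\tilde q^\nu$. Subtracting the equations for the two orbits gives
$$\big(\operatorname{diag}(a(U^\nu))+\alpha DD^T\big)(q^{\nu+1}-\tilde q^{\nu+1})=\operatorname{diag}\big(a(\tilde U^\nu)-a(U^\nu)\big)\,\tilde q^{\nu+1}.$$
By (P.1),
$$\|q^{\nu+1}-\tilde q^{\nu+1}\|_\infty\le\frac{16\Lambda\alpha}{\beta-8\alpha}\|q^\nu-\tilde q^\nu\|_\infty\le\tfrac12\|q^\nu-\tilde q^\nu\|_\infty.$$

Under either of the other two conditions, we claim that
$$\|DU^\nu\|_\infty\le3c\beta\quad\text{for all large }\nu. \tag{5.2}$$
Under the third condition this follows from (P.2). Under the second, sum the equation $\alpha D^Tq^\nu=z-U^\nu$ over a superlevel set of $U^\nu$. The left side becomes $\alpha\sum|q^\nu_e|$, taken over the edges that leave the set. The right side is at most $2\|z\|_1$, by (P.2). Every edge with nonzero flux leaves some superlevel set, so $\|q^\nu\|_\infty\le2c$. Hence $\|DU^{\nu+1}\|_\infty\le2c(\beta+\Lambda\|DU^\nu\|_\infty)$, which gives (5.2).

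Once (5.2) holds for both orbits, $\beta\le a_e\le2\beta$. As in [7, (5.7)], subtract the two equations and test with $W^{\nu+1}=U^{\nu+1}-\tilde U^{\nu+1}$. This yields
$$\frac1{2\beta}\|DW^{\nu+1}\|_2^2\le\frac{3c}{\beta}\,\|a(U^\nu)-a(\tilde U^\nu)\|_2\,\|DW^{\nu+1}\|_2.$$
By (P.1), $\|a(U^\nu)-a(\tilde U^\nu)\|_2\le\sqrt5\,\Lambda\|DW^\nu\|_2$. Thus $\|DW^{\nu+1}\|_2\le\frac12\|DW^\nu\|_2$. Since $W^\nu$ has mean zero for $\nu\ge1$, the proof is complete. $\square$

COROLLARY 5.2. *For each unpaired scheme there is $C\ge1$ such that, whenever $M\ge C$ and $\alpha\ge C\beta$, the iteration fails to converge from $U^0=z$ for some $z$ with $\|z\|_1\le C\alpha$. In particular, Theorem 5.1 is false with $c$ replaced by $C^2$, even if all three conditions in (5.1) are imposed together.*

*Proof.* In Theorem 4.3 take $z=\alpha z^*$ on $P$ and $z=0$ elsewhere. For the last assertion choose $\alpha=C\beta$, so that $\|z\|_\infty\le\|z\|_1\le C^2\beta$. $\square$

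*Remark 2.* Discretizing (1.2) on the unit square with mesh width $h$ gives (2.3) with $\alpha/h$ and $\beta h$ in place of $\alpha$ and $\beta$. For an unpaired scheme on a fine grid, convergence for all data therefore holds when $\alpha\le c\beta h^2$ and fails when $\alpha\ge C\beta h^2$. For fixed $\alpha$ and $\beta$, it fails on every sufficiently fine mesh. The data of Corollary 5.2 then have $L^2$ norm $\alpha\|z^*\|_2$, while $\limsup_\nu\|U^{\nu+1}-U^\nu\|_{L^2}\ge c_0\alpha$. So the oscillation is a fraction of the data that does not shrink with $h$.

These data have amplitude of order $1/h$. We do not know whether failure persists as $h\to0$ for uniformly bounded data with $\alpha$ and $\beta$ fixed. Our results also concern only the undamped iteration with exact linear solves. They make no assertion about the time marching and relaxation solvers used in [3, 12, 14].
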